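# The Minimax Cost of Data Integration for Locally Private Quantile Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem shows that locally private quantile estimates from a fixed number of large sites can be combined with oracle asymptotic variance. We prove a finite-sample version for any number of sites and determine the exact order of the unavoidable excess risk. Suppose $J\ge2$ sites share a quantile, have unknown Lipschitz densities, and each have effective sample size of order $m$. Over all sequentially interactive locally private protocols, the minimax ratio of mean squared error to oracle variance is

$$1+\Theta\Big(m^{-1/2}+\frac{J_*}{m}\log^2\frac{e\,m^{2/3}}{J_*}\Big),\qquad J_*=\min(J,m^{2/3}).$$

The upper bound uses a feedback design under which errors in the estimated weights enter the risk to the fourth power instead of the second. For arbitrary site sizes, we give a necessary and sufficient condition for attaining the oracle variance. We also bound the coverage error of the associated confidence intervals, allowing sources whose quantiles differ from that of the target.

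## 1 Introduction

**Motivation.** Local differential privacy (LDP) reduces the information in each record, which makes borrowing from other sites attractive. The paper *Privacy-Aware Data Integration for Enhanced Quantile Inference under Heterogeneity*, cited below as [PDI], combines a target site with $K$ sources through estimated weights. Its main result, Theorem 4.2, gives asymptotic normality with the variance of an oracle that knows the densities and quantile shifts. There, $K$ is fixed, all sites grow at the same rate, and variances are estimated from a diverging number of stochastic gradient chains. Its authors leave diverging $K$ and non-asymptotic coverage open. We address both as part of a sharper question:

> For given site sizes and privacy levels, how close can a private protocol come to the oracle?

**Challenges.** The oracle weights depend on the density at each site. A binary query at the quantile reveals nothing about that density. A query away from the quantile has an unknown bias, and these biases need not cancel across sites. The best compromise therefore changes with the number of sites. A lower bound must also cover protocols that use their queries to correct the weights without estimating them accurately.

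**Contributions.**

- For comparable site sizes, we determine the minimax excess risk up to constants, including its logarithmic factor, for every number of sites (Theorem 4.2).
- For arbitrary sizes, we prove finite-sample risk and coverage bounds. The oracle variance is attainable exactly when sites of bounded effective size hold a vanishing share of the effective sample (Theorems 4.1 and 4.3).
- With a screening step, the guarantees extend to shifted sources. They cover the bias regimes of [PDI, Theorem 4.2] and allow $K$ to diverge (Theorem 4.4).

Section 2 reviews earlier work, Section 3 defines the procedures, and Section 4 states the results. Appendices A, B and C contain the assumptions, lemmas and proofs.

## 2 Related Work

**Data integration.** The effect of estimated weights on a common mean is a classical subject (Neyman & Scott, 1948; Graybill & Deal, 1959). Our second-order comparison is in the spirit of deficiency (Hodges & Lehmann, 1970). Recent work concentrates on unknown shifts. Chakraborty & Maity (2026) study the cost of adapting to them. Chen et al. (2025) and Meng & Li (2026) show that honest intervals cannot beat the target-only rate when shifts are unrestricted. The cost studied here remains even when all shifts are known to be zero.

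**Local differential privacy (LDP).** Like [PDI], we use the randomized comparisons of Liu et al. (2023). Cai et al. (2025) prove limit theorems for federated private quantile estimation with prescribed site weights. Liu & Hu (2026) use separate cohorts for localization, density estimation and one-step correction at many quantile levels. Section 3.2 follows the same pattern. Steinberger (2023) develops first-order efficiency theory under LDP, and Kipnis & Duchi (2019) give information bounds for adaptive one-bit estimation. To our knowledge, the minimax excess risk of multi-site integration has not been determined before. Our feedback rule pursues the goal of Neyman orthogonality (see Chernozhukov et al., 2018) through the choice of queries.

## 3 Methodology

### 3.1 Problem description

There are $J=K+1$ independent sites, and site $0$ is the target. Site $k$ has $n_k$ users with i.i.d. data from $F_k$. Let $\theta_k$ be the $\tau$-quantile of $F_k$, and put $f_k=F_k'(\theta_k)$. We assume that $|\theta_k|\le B$, $f_k\ge\kappa$, and $F_k'$ is $L$-Lipschitz (Assumption A.1). Site $k$ has response rate $r_k\in(0,1]$ and privacy level $\epsilon_k=\log\{(1+r_k)/(1-r_k)\}$.

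A *protocol* queries each user at most once. From earlier reports and its own randomness, it chooses the next user and a channel $\mathsf Q$. At site $k$, the channel must satisfy $\mathsf Q(E\mid x)\le e^{\epsilon_k}\mathsf Q(E\mid x')$ for all $E,x,x'$.

A site quantity indexed by a user $i$ refers to that user's site. The *effective size* of a set of users is $\sum_i r_i^2$. Define

$$m_k=n_kr_k^2,\qquad M=\sum_km_k,\qquad v_k=\frac{1-r_k^2(2\tau-1)^2}{4r_k^2},\qquad I=\sum_k\frac{n_kf_k^2}{v_k}.$$

Then $I\asymp M$. Except in Section 3.4 and Theorem 4.4, all $\theta_k$ equal a common value $\theta$. The oracle variance of [PDI] is then $1/I$. We study

$$\mathcal R^*=\inf_{\text{protocol},\,\widehat\theta}\ \sup_{F_0,\dots,F_K}\ I\,\mathbb E(\widehat\theta-\theta)^2 .$$

Our procedures use only threshold queries. Asked about $t$, user $i$ reports $\mathbf 1(X_i\le t)$ with probability $r_i$ and a fair coin otherwise. From the report $Z_i$, set $Y_i(t)=\{Z_i-(1-r_i)/2\}/r_i-\tau$. Then

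$$\mathbb EY_i(t)=F_i(t)-\tau,\qquad \operatorname{Var}Y_i(t)=v_i\{1+O(|t-\theta_i|)\},\qquad |Y_i(t)|\lesssim 1/r_i. \tag{3.1}$$

### 3.2 One-step weighted estimator

A preliminary stage uses a pooled budget $D$ and site budgets $d_k$.

1. **Localization.** Reserve $2\lceil d_k/r_k^2\rceil$ users at site $k$. From other users, of total effective size in $[D,2D]$, compute the pilot $\widetilde\theta$ of Lemma B.1.

2. **Site densities.** Put $h_k=d_k^{-1/4}$. Query half of the reserved users at each of $\widetilde\theta\pm h_k$. Let $\widetilde f_k$ be the difference quotient of the mean responses, clipped to $[\kappa,\sqrt L]$. If $d_k=0$, set $\widetilde f_k=\kappa$.

3. **Common calibration.** Give the unused users weights $a_i\propto\widetilde f_i^2/v_i$ summing to one. Select each independently with probability $p=D/M$, and draw independent fair signs $\varsigma_i$. With $h=D^{-1/4}$, let $\widehat\chi$ be
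$$\frac1{ph}\sum_{i\text{ selected}}\frac{a_i\varsigma_iY_i(\widetilde\theta+\varsigma_ih)}{\widetilde f_i},$$
clipped to $[\kappa/\sqrt L,\sqrt L/\kappa]$. Set $\widehat f_k=\widehat\chi\widetilde f_k$.

Let $n_k'$ count the users still unused, and define

$$\widehat I=\sum_k\frac{n_k'\widehat f_k^2}{v_k},\qquad w_k=\frac{n_k'\widehat f_k^2}{v_k\widehat I},\qquad \langle x,y\rangle=\sum_kw_kx_ky_k .$$

For the **one-step estimator**, take $D=M^{4/5}$ and $d_k=m_k^{2/3}\mathbf 1(m_k\ge1000)$. Query all remaining users at $\widetilde\theta$. With site means $\overline Y_k$, return

$$\widehat\theta=\widetilde\theta-\sum_{k:\,n_k'>0}w_k\overline Y_k/\widehat f_k .$$

### 3.3 Feedback weighted estimator

Suppose $m\le m_k\le Am$ for all $k$, and put

$$\psi=\psi(J,m)=m^{-1/2}+\frac{J_*}{m}\log^2\frac{e\,m^{2/3}}{J_*},\qquad J_*=\min(J,m^{2/3}).$$

For $J\le m^{2/3}$, run the preliminary stage with $d_k=d:=m\psi$ and $D=Jd$, taking $\lceil d/r_k^2\rceil$ pilot users from each site. Let

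$$j_0=\lfloor\log_2(m/d)\rfloor,\qquad j_1=\max\{0,\lfloor\log_2(m/(d\sqrt J))\rfloor\}.$$

Choose fractions $\pi_j\propto2^{-|j|}$, for $-j_0\le j\le j_1$, that sum to one. On $\mathbb R^J$, define the projection $Px=\langle\mathbf 1,x\rangle\mathbf 1$ and the reflection $U=2P-\mathrm{Id}$.

**Algorithm 1 (Feedback integration).** Start with $t_{-j_0}=\widetilde\theta\mathbf 1$. For $j=-j_0,\dots,j_1$:

- Query $\lfloor\pi_jn_k'\rfloor$ new users of site $k$ at $t_{kj}$. Let $z_{kj}$ be their mean response divided by $\widehat f_k$.
- Set $Q_j=\sum_{i\le j}\pi_i\{z_i-2(\mathrm{Id}-P)t_i\}$.
- If $j<0$, set $t_{j+1}=t_j-Pz_j$. If $0\le j<j_1$, set $t_{j+1}=t_0-UQ_j/\pi_{j+1}$.

Return $\widehat\theta=\sum_j\pi_j\langle\mathbf 1,t_j-z_j\rangle$.

To motivate the rule, write $f_k/\widehat f_k=1+\delta_k$. The one-step estimator distorts the oracle weight of site $k$ by the factor $1/(1+\delta_k)$. Algorithm 1 steers $Q_j$ towards zero. With linear $F_k$ and $Q_{j_1}=0$, the distortion becomes $1/(1-\delta_k^2)$. The price is the curvature bias from moving the thresholds.

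Both estimators are finally clipped to $[-B-1,B+1]$. If no users remain after the preliminary stage, return $\widehat\theta=0$ and $\widehat I=1$. The confidence interval is $\widehat\theta\pm\Phi^{-1}(1-\alpha/2)\,\widehat I^{-1/2}$.

### 3.4 Screening shifted sources

Let $b_k=\theta_k-\theta_0$. Fix $\Delta\in(0,1]$ and $\beta\in(0,1/2)$, and put $m_\Delta=C_1\Delta^{-2}\log(2J/\beta)$ for a sufficiently large constant $C_1$. Each site computes its own pilot from $\lceil m_\Delta/r_k^2\rceil$ users. Keep the sites whose pilot is within $\Delta/2$ of the target's pilot. Apply one of the estimators above to their unused users.

## 4 Theoretical Properties

Every user answers at most one randomized comparison, so all our procedures are $\epsilon_k$-LDP at site $k$. They take $O(\log M)$ rounds. Constants below depend only on the constants in the assumptions invoked, and never on $K$, $n_k$ or $r_k$. Write

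$$\mathrm{Kol}=\sup_x\big|\mathbb P\{\widehat I^{1/2}(\widehat\theta-\theta_0)\le x\}-\Phi(x)\big|.$$

The coverage of the interval differs from $1-\alpha$ by at most $2\,\mathrm{Kol}$.

**Theorem 4.1 (Arbitrary site sizes).** *Under Assumption A.1, for $M\ge C$, the one-step estimator satisfies $\mathrm{Kol}\le CM^{-1/10}$ and*

$$I\,\mathbb E(\widehat\theta-\theta)^2\le1+C\xi,\qquad \xi=M^{-1/5}+\frac1M\sum_k\min(m_k,m_k^{2/3}).$$

The coverage bound holds even if every site has a single user. For comparable sizes, the next theorem gives the optimal risk.

**Theorem 4.2 (Minimax cost of integration).** *Under Assumptions A.1–A.3, for all $J\ge2$ and $m\ge C$,*

$$1+c\,\psi(J,m)\le\mathcal R^*\le1+C\,\psi(J,m).$$

*The upper bound is attained by the feedback estimator when $J\le m^{2/3}$, and by the one-step estimator otherwise. This procedure also satisfies $\mathrm{Kol}\le CM^{-1/15}$. Both upper bounds hold for $J\ge1$ and without Assumption A.3.*

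There are three regimes.

| Number of sites | Order of $\mathcal R^*-1$ |
|---|---|
| $2\le J\le\sqrt m/\log^2m$ | $m^{-1/2}$ |
| $\sqrt m/\log^2m\le J\le m^{2/3}$ | $(J/m)\log^2(em^{2/3}/J)$ |
| $J\ge m^{2/3}$ | $m^{-1/3}$ |

**Theorem 4.3 (Attainability of the oracle).** *Under Assumptions A.1 and A.3, with $k^*$ an index maximizing $m_k$,*

$$\mathcal R^*\ge1+\frac1M\Big\{c\sum_{k\ne k^*}\min(m_k,\sqrt{m_k})-C\Big\}.$$

*Along any sequence with $M\to\infty$, we have $\mathcal R^*\to1$ if and only if $M^{-1}\sum_km_k\mathbf 1(m_k\le x)\to0$ for every fixed $x$.*

We now allow shifts. A subscript $S$ means that a quantity is computed over the sites in $S$.

**Theorem 4.4 (Shifted sources).** *Suppose Assumption A.1 holds, and let $S=\{k:|b_k|\le\Delta/4\}$. Assume $|b_k|\ge\Delta$ outside $S$, $\min_km_k\ge4m_\Delta$, and $M_S\ge C$. The screened one-step estimator satisfies*

$$\mathrm{Kol}\le\beta+CM_S^{-1/15}+\Big(2L\sum_{k\in S}m_kb_k^2\Big)^{1/2}.$$

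*If $b_k=0$ on $S$, then*

$$I_S\,\mathbb E(\widehat\theta-\theta_0)^2\le1+C\big(\xi_S+|S|m_\Delta/M_S+\beta M_S\big).$$

*Under Assumption A.2 and $m\ge C$, the screened procedure of Theorem 4.2 satisfies the same bounds with $\psi(|S|,m)$ in place of $\xi_S$. In both cases, $\widehat I/I_S\to1$ in probability whenever $\beta$, $\xi_S$, $|S|m_\Delta/M_S$ and $\sum_Sm_kb_k^2$ tend to zero.*

In [PDI, Theorem 4.2], $K$ and the $r_k$ are fixed, $n_k\asymp N=\sum_kn_k$, and each shift is either $o(N^{-1/2})$ or $\gg N^{-1/2}$. Choose $\Delta\gg N^{-1/2}$ below the large shifts, and let $\beta\to0$ slowly. Theorem 4.4 then gives the same normal limit and oracle variance. This choice of $\Delta$ plays the role of the condition on the penalty in [PDI, Assumption 1].

For fixed $\Delta$, comparable sizes and $b_k=0$ on $S$, the intervals are asymptotically valid with oracle length whenever $m\to\infty$ and $\log J=o(m)$. If also $\log M\lesssim\sqrt m$, the choice $\beta=M^{-2}$ gives excess risk $O(\psi(|S|,m))$. This is the order that Theorem 4.2 gives when $S$ is known.

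## 5 Concluding Remark

The cost of unknown weights depends on the number of sites because query feedback reduces weighting error while adding a bias that does not average out. Theorem 4.2 resolves this trade-off up to constants.

Our procedures require the bounds $B,\kappa,L$ and coordination between sites across rounds, neither of which [PDI] needs. We do not claim optimality of the coverage exponents or of the screening cost for small $\Delta$. The lower bounds concern protocols that query each user once. We have not studied numerical performance.

## References

- [PDI] *Privacy-aware data integration for enhanced quantile inference under heterogeneity.* Manuscript.
- Bhatia, R. & Davis, C. (2000). A better bound on the variance. *Amer. Math. Monthly* 107.
- Bobkov, S. G. (2018). Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probab. Theory Relat. Fields* 170, 229–262.
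- Cai, L., Hu, Q. & Wu, S. (2025). Federated learning of quantile inference under local differential privacy. arXiv:2509.21800.
- Chakraborty, A. & Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Chen, S., Li, S., Zhang, B. & Ye, T. (2025). Minimax rates and adaptivity in combining experimental and observational data. *J. Causal Inference* 13.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Graybill, F. A. & Deal, R. B. (1959). Combining unbiased estimators. *Biometrics* 15.
- Hodges, J. L. & Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41.
- Kipnis, A. & Duchi, J. C. (2019). Mean estimation from one-bit measurements. arXiv:1901.03403.
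- Liu, Y. et al. (2023). Online local differential private quantile inference via self-normalization. arXiv:2306.10260.
- Liu, Y. & Hu, Q. (2026). Infinite quantiles inference under local differential privacy. arXiv:2611.01353.
- Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *JRSS B* 44.
- Meng, X. & Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.
- Neyman, J. & Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Steinberger, L. (2023). Efficiency in local differential privacy. arXiv:2301.10600.

## A Complete Assumptions

**Assumption A.1 (Distributions).** The level $\tau\in(0,1)$ is fixed. For known $B,\kappa,L>0$, every $F_k$ has an $L$-Lipschitz density on $\mathbb R$, with $|\theta_k|\le B$ and $f_k\ge\kappa$.

**Assumption A.2 (Comparable sizes).** For a constant $A$, all sites satisfy $m\le m_k\le Am$.

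**Assumption A.3 (Lower bounds).** All $r_k\le\bar r<1$, and $L>\kappa^2/\min(\tau,1-\tau)$.

**Remark.** Assumption A.1 is a uniform version of the density condition in [PDI]. The inequality for $L$ in A.3 leaves room to perturb an asymmetric Laplace law. Any distribution with an $L$-Lipschitz density satisfies

$$F'(t)^2\le2L\min\{F(t),1-F(t)\}, \tag{A.1}$$

so its density is at most $\sqrt L$.

## B Technical Lemmas

**Notations.** We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For vectors, $|x|_q^q=\sum_kw_k|x_k|^q$, $|x|_\infty=\max_k|x_k|$, and products are coordinatewise. Put $\rho_k=f_k/\widehat f_k$, $\delta=\rho-\mathbf 1$ and $\bar\rho=\langle\mathbf 1,\rho\rangle$. Constants in $\lesssim$ may depend on a fixed moment order $q\ge2$.

**Lemma B.1 (Pilot).** *From users with a common quantile and effective size at least $D\ge1$, one can compute $\widetilde\theta$ in $O(\log(2D))$ rounds such that $\|\widetilde\theta-\theta\|_q\le C\sqrt{q/D}$ for all $q\ge2$. Hence $\mathbb P(|\widetilde\theta-\theta|>x)\le Ce^{-cDx^2}$.*

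*Proof.* On $[-B,B]$, the slopes $(F_k(t)-\tau)/(t-\theta)$ lie between $\min\{\kappa/2,\kappa^2/(4LB)\}=:c_*\sqrt L$ and $\sqrt L$. Form successive batches with effective sizes in $[(1+c_*)^j,(1+c_*)^j+1)$, $j\ge0$, while the budget lasts. The last complete batch has size $\gtrsim D$.

Start at zero. After each batch, subtract $L^{-1/2}\sum r_i^2Y_i(t)/\sum r_i^2$ from the current threshold $t$ and project onto $[-B,B]$. By Hoeffding's inequality, the errors satisfy

$$\|e_{j+1}\|_q\le(1-c_*)\|e_j\|_q+C\sqrt q\,(1+c_*)^{-j/2}.$$

Since $(1-c_*)\sqrt{1+c_*}<1$, iteration gives the moment bound. Markov's inequality gives the tail bound. ∎

Let $\mathcal G$ be the history of the preliminary stage. For the one-step estimator, let $\mathcal E$ be the event that calibration selects effective size at most $2D$. For the feedback estimator, let $\mathcal E$ be the stronger event that it selects at most $2pn_k$ users at every site. By Bernstein's inequality, $\mathbb P(\mathcal E^c)$ is at most $e^{-cD}$ and $Je^{-cd}$, respectively.

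**Lemma B.2 (Preliminary stage).** *On $\mathcal E$, we have $\widehat I\asymp M$ and $w_k\lesssim m_k/M$. The quantity $I'=\sum_kn_k'f_k^2/v_k=\widehat I|\rho|_2^2$ satisfies $0\le I-I'\lesssim D+\sum_kd_k$ there. Moreover,*

$$\|(\bar\rho-1)\mathbf 1_{\mathcal E}\|_q\lesssim D^{-1/4},\qquad \mathbb E\big(|\delta|_q^q\mathbf 1_{\mathcal E}\big)\lesssim D^{-q/4}+\sum_k\frac{m_k}M(1\vee d_k)^{-q/4}.$$

*Proof.* The first claims follow by counting users, since $v_k\asymp r_k^{-2}$. For $d_k>0$, we have $D\ge d_k$, and (3.1) gives

$$\|\widetilde f_k-f_k\|_q\lesssim h_k+D^{-1/2}+(h_k\sqrt{d_k})^{-1}\lesssim d_k^{-1/4}.$$

Put $\chi=\sum_ia_if_i/\widetilde f_i$, which lies in the clipping range, and note that $a_i\asymp r_i^2/M$. Given Steps 1 and 2, the calibration sum has mean $\chi+O(h+|\widetilde\theta-\theta|)$. Its summands are independent, bounded by $C/(Dh)$, and have total variance $O(1/(Dh^2))$. Hence $\|\widehat\chi-\chi\|_q\lesssim D^{-1/4}$.

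Next,

$$\widehat\chi\bar\rho-\chi=-\frac{\sum_{i\text{ selected}}a_i(f_i/\widetilde f_i-\chi)}{\sum_{i\text{ not selected}}a_i}.$$

The numerator is conditionally centered and has $L^q$ norm $O(\sqrt D/M)$. The denominator is bounded below on $\mathcal E$. This proves the bound for $\bar\rho$. Finally,

$$|\delta_k|\lesssim|\widetilde f_k-f_k|+|\widehat\chi-\chi|+\sum_l(m_l/M)|\widetilde f_l-f_l|,$$

and Jensen's inequality gives the last claim. ∎

For $r<1$, a channel with privacy level $\log\{(1+r)/(1-r)\}$ has a density of the form $c(z)\{1+r\varphi_z(x)\}$ with $|\varphi_z|\le1$ almost everywhere. To see this, take $c(z)$ to be the midpoint of the essential range of the density over $x$. The next lemma bounds the information lost by departing from a threshold query at $\theta$. Its last step is the identity behind the inequality of Bhatia & Davis (2000).

**Lemma B.3 (Information loss).** *Let $p$ be a density with $\tau$-quantile $0$, and let $r\le\bar r$. Suppose $g(t)$ has the sign of $t$ and $\int_0^\infty g=-\int_{-\infty}^0g=f>0$. Suppose also that*

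$$|g|\ge(1-\gamma')\frac{fp}{\tau}\ \text{ on }t<0,\qquad |g|\ge(1-\gamma')\frac{fp}{1-\tau}\ \text{ on }t>0,$$

*where $0\le\gamma'\le(1-\bar r)/5$. Let $\varsigma_z\in\{\pm1\}$ be the sign of $\int\varphi_zg$, and define*

$$s(z)=\frac{r\int\varphi_zg}{1+r\int\varphi_zp},\qquad \omega(z)=\frac1f\int|\varphi_z-\varsigma_z\operatorname{sgn}|\,|g|\in[0,2].$$

*Then, for input density $p$ and with $v$ defined from $r$ as in Section 3.1,*

$$\mathbb Es^2\le f^2/v-(1-\bar r)f^2r^2\,\mathbb E\omega/8 .$$

*Proof.* Put $q_\pm=1\pm r(1-2\tau)$ and $s_\pm=2rf/q_\pm$. Then $s_+s_-=f^2/v$ and $s_\pm\ge rf$. If $\varsigma_z=1$, then $\int\varphi_zg=f(2-\omega)$ and

$$q_z:=1+r\int\varphi_zp\ge q_+-\frac{r(1-\tau)\omega}{1-\gamma'}.$$

Using $q_+=1-r+2r(1-\tau)$ and $q_z,q_+\le2$, we obtain

$$s_+-s=\frac{rf\{2q_z-(2-\omega)q_+\}}{q_zq_+}\ge\frac{rf\omega}4\Big(1-r-\frac{2\gamma'}{1-\gamma'}\Big)\ge\frac{(1-\bar r)rf\omega}8 .$$

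Also $s+s_-\ge rf$. The case $\varsigma_z=-1$ is symmetric. Since $\mathbb Es=0$, we have $\mathbb E(s_+-s)(s+s_-)=f^2/v-\mathbb Es^2$, which finishes the proof. ∎

## C Proof of the Main Theoretical Results

Final clipping does not increase the squared error. It acts only when $|\widehat\theta-\theta|\ge1$, so it changes the bounds on Kol by at most a constant factor. We therefore analyze the unclipped estimators on good events. An exceptional event of probability $O(M^{-2})$ contributes $O(1/M)$ to the normalized risk and can be ignored. This applies to $\mathcal E^c$.

### C.1 Proof of Theorem 4.1

Condition on $\mathcal G$, on the event $\mathcal E$, and put $e=\widetilde\theta-\theta$. By (3.1), $\widehat\theta-\theta$ has mean $e(1-\bar\rho)+O(e^2)$ and variance $\{1+O(|e|)\}/\widehat I$. By Lemmas B.1 and B.2, the squared conditional mean has expectation $O(D^{-3/2})=O(M^{-6/5})$. Also,

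$$I'/\widehat I=1+2(\bar\rho-1)+|\delta|_2^2,\qquad I/I'=1+O(\xi).$$

Thus $\mathbb E(|I/\widehat I-1|\mathbf 1_{\mathcal E})\lesssim\xi$, and the risk bound follows.

The conditionally independent summands of $\widehat I^{1/2}\widehat\theta$ are bounded by $CM^{-1/2}$. The Berry–Esseen theorem bounds the conditional Kolmogorov distance by

$$C\{M^{-1/2}+|e|+\sqrt M(|e|\,|1-\bar\rho|+e^2)\}.$$

Its expectation on $\mathcal E$ is $O(M^{-1/10})$. ∎

### C.2 Proof of the upper bound in Theorem 4.2

If $J>m^{2/3}$, then $\xi\lesssim m^{-1/3}$ and Theorem 4.1 applies. Suppose $J\le m^{2/3}$, and put $\mu_j=m\pi_j$. The definitions give

$$\max(J,\sqrt m)\le d\le3m^{2/3},\quad \mu_j\gtrsim d,\quad \mu_{-j_0}\asymp d,\quad \pi_{j_1}\lesssim\psi\sqrt J,\quad Jj_1^2\lesssim d. \tag{C.1}$$

On $\mathcal E$ we have $w_k\asymp1/J$. Lemma B.2 with $q=40$ shows that $|\delta|_\infty\le1/20$ outside an event of probability $O(M^{-2})$. Condition on $\mathcal G$ on this good event. The variable

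$$\Xi=1+\sqrt D|\widetilde\theta-\theta|+D^{1/4}|\bar\rho-1|+d^{1/4}|\delta|_4$$

has bounded moments of every fixed order there. In this subsection, norms and expectations are conditional, and $\lesssim$ and $O(\cdot)$ may hide a fixed power of $\Xi$. We integrate over $\mathcal G$ at the end.

**PART 1: Gaussian representation.** Put $e_j=t_j-\theta\mathbf 1$. Let $\check x$ denote $x$ clipped to $[-c_\star,c_\star]$, for a small constant $c_\star$. Consider a modified run that queries at $\theta+\check e_{kj}$ and adds $f_k(e_{kj}-\check e_{kj})$ to the mean response. It agrees with Algorithm 1 unless some $|e_{kj}|>c_\star$. Its response probabilities are bounded away from $0$ and $1$.

We use the following result of Bobkov (2018). For $n$ i.i.d. standardized variables distributed as $V$, the $q$-Wasserstein distance from their normalized sum to $\mathcal N(0,1)$ is at most $C_q(\mathbb E|V|^{q+2})^{1/q}n^{-1/2}$. On the line, the quantile coupling attains this distance for every $q$.

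Generate each binomial batch count by quantile coupling from a fresh standard normal variable. Then

$$z_j=\rho(e_j+u_j),\qquad u_{kj}=N_{kj}+\zeta_{kj}+R_k(e_{kj}),$$

with the following properties.

- The $N_{kj}$ are independent centered Gaussians with variances $(\pi_j\widehat Iw_k\rho_k^2)^{-1}\asymp1/\mu_j$.
- Given earlier rounds, the pairs $(N_{kj},\zeta_{kj})$ are independent over $k$, and $\zeta_{kj}$ is centered. Its conditional $L^q$ norm is at most $C_q(\mu_j^{-1}+|\check e_{kj}|\mu_j^{-1/2})$. This bound covers the coupling, the rounding of batch sizes, and the variance change in (3.1).
- The function $R_k(x)=\{F_k(\theta+\check x)-\tau\}/f_k-\check x$ satisfies $R_k(0)=0$ and $|R_k'(x)|\le(L/\kappa)\min(|x|,c_\star)$.

**PART 2: Stability.** The operator $U$ is self-adjoint and satisfies $U^2=\mathrm{Id}$. Its norm is at most $3$ for every $|\cdot|_q$, $1\le q\le\infty$. Let $G=U+\operatorname{diag}(\delta)$, so that $G\mathbf 1=\rho$. Then

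$$Q_j=\sum_{i\le j}\pi_i(Ge_i+\rho u_i). \tag{C.2}$$

For $j\le0$, the vector $e_j$ is constant, and we identify it with its common value. The recursions become

$$\begin{aligned}e_{j+1}&=(1-\bar\rho)e_j-\langle\rho,u_j\rangle&&(j<0),\\ e_j&=e_0-UQ_{j-1}/\pi_j,\qquad Q_j=-\delta\,UQ_{j-1}+\pi_j\rho(e_0+u_j)&&(j\ge1).\end{aligned}\tag{C.3}$$

Regard (C.2)–(C.3) as a linear system with input $u$. For any seminorm on random variables, let $[x]$ be its maximum over the coordinates of $x$. We claim that, for $0\le s\le3/4$,

$$\max_j\mu_j^s[e_j]\le C_0\Big(\mu_{-j_0}^s[e_{-j_0}]+\max_j\mu_j^s[u_j]\Big), \tag{C.4}$$

with $C_0$ absolute. For $j<0$, we have $[e_{j+1}]\le[e_j]/20+2[u_j]$ while $\mu_j$ doubles. This proves the claim up to $j=0$. Since $\sum_{j\le0}\pi_j^{1-s}$ is bounded, the same bound holds for $\mu_0^s[Q_0]/\pi_0$. For $j\ge1$,

$$[Q_j]/\pi_j\le0.3\,[Q_{j-1}]/\pi_{j-1}+2[e_0]+2[u_j],$$

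and $\mu_j$ decreases. This proves (C.4).

Apply (C.4) in $L^q$ with $s=1/2$, using $[u_j]\le C_q\mu_j^{-1/2}+(L/\kappa)c_\star[e_j]$. All these norms are finite. Choose $c_\star\le\kappa/(2LC_0)$ and absorb the last term. For every fixed $q$ we obtain

$$\|e_{kj}\|_q\lesssim\mu_j^{-1/2},\qquad \|\zeta_{kj}\|_q+\|R_k(e_{kj})\|_q\lesssim\mu_j^{-1}. \tag{C.5}$$

A union bound with $q=20$ shows that the two runs differ with probability $O(M^{-2})$. We continue with the modified run.

Let $\widetilde e$ solve the same linear system with input $N$ and the same initial value. It is Gaussian. Since $\mu_j^{-1}\lesssim d^{-1/4}\mu_j^{-3/4}$, (C.4) gives

$$\|\widetilde e_{kj}\|_q\lesssim\mu_j^{-1/2},\qquad \|e_{kj}-\widetilde e_{kj}\|_q\lesssim d^{-1/4}\mu_j^{-3/4}. \tag{C.6}$$

By independence, $\|\langle\rho,N_j\rangle\|_q\lesssim(J\mu_j)^{-1/2}$. The initial error is $\lesssim(J\mu_{-j_0})^{-1/2}$. The first recursion in (C.3), applied to $\widetilde e$, together with (C.6) and $d\ge J$, yields

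$$\|e_j\|_q\lesssim(J\mu_j)^{-1/2}\qquad(j\le0). \tag{C.7}$$

**PART 3: An exact error formula.** Let $y=c_y/(2-\rho)$, with the scalar $c_y$ chosen so that $\langle y,\rho\rangle=1$. Then $c_y=\langle y,2-\rho\rangle=2\langle y,\mathbf 1\rangle-1$. It follows that

$$Gy=\mathbf 1,\qquad y-c_y\rho=\frac{c_y\delta^2}{1-\delta}. \tag{C.8}$$

We have $\widehat\theta-\theta=\sum_j\pi_j\langle\mathbf 1,e_j\rangle-\langle\mathbf 1,Q_{j_1}\rangle$. Taking the inner product of (C.2) with $y$ gives

$$\widehat\theta-\theta=-\sum_j\pi_j\langle\rho y,u_j\rangle+\langle y-\mathbf 1,Q_{j_1}\rangle .$$

Put $y^{(0)}=y-\mathbf 1$, $y^{(n+1)}=-U(\delta y^{(n)})$ and $n(j)=j_1-\max(j,0)$. Unrolling (C.3) gives

$$\widehat\theta-\theta=X_0-\sum_j\pi_j\langle c_j,u_j\rangle, \tag{C.9}$$

where

$$c_j=\rho(y-y^{(n(j))}),\qquad X_0=\sum_j\pi_j\langle y^{(n(j))},\rho\rangle\,e_{\min(j,0)}.$$

The coefficients are $\mathcal G$-measurable and satisfy

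$$|c_j|_\infty\lesssim1,\qquad |y^{(n)}|_2\lesssim0.15^nd^{-1/4},\qquad |\langle y^{(n)},\rho\rangle|\lesssim0.15^nJ^{-1/2}. \tag{C.10}$$

The first two bounds follow from $|y-\mathbf 1|_2\lesssim|\delta|_2$ and $3|\delta|_\infty\le0.15$. For the third at $n=0$, use $\langle y^{(0)},\rho\rangle=1-\bar\rho$ and $D\ge J^2$. For $n\ge1$, use $|y^{(1)}|_1\le3|\delta|_2|y^{(0)}|_2\lesssim d^{-1/2}$.

Since $\sum_j\pi_j0.15^{n(j)}\lesssim\pi_{j_1}$ and $0.15^{j_1}\sum_{j\le0}\sqrt{\pi_j}\lesssim\pi_{j_1}$, equations (C.1), (C.7) and (C.10) imply $\|X_0\|_2\lesssim\psi M^{-1/2}$.

**PART 4: Risk.** Split the sum in (C.9) as $W+X_1+X_2$, according to the inputs $N$, $\zeta$ and $R$.

For the Gaussian term,

$$I'\operatorname{Var}W=\sum_j\pi_j|\rho|_2^2\,|y-y^{(n(j))}|_2^2 .$$

The vector $y-y^{(n)}$ has inner product $1-\langle y^{(n)},\rho\rangle$ with $\rho$. By (C.8), its distance from the span of $\rho$ is $O(|\delta|_4^2+|y^{(n)}|_2)$. Pythagoras' theorem and (C.10) give

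$$I'\operatorname{Var}W=1+O(d^{-1}+\pi_{j_1}J^{-1/2})=1+O(\psi). \tag{C.11}$$

For $X_1$, terms with different indices $(k,j)$ are orthogonal, also in the product with $W$. By (C.5),

$$\mathbb EX_1^2\lesssim\frac{\log m}{Jm^2}\lesssim\frac\psi M,\qquad |\mathbb EWX_1|\lesssim\frac1J\sum_j\pi_j^2\mu_j^{-3/2}\lesssim\frac\psi M .$$

For $X_2$, equations (C.5) and (C.7) give $\|X_2\|_2\lesssim(\log m)/M+j_1/m$. Hence $\mathbb EX_2^2\lesssim\psi/M$ by (C.1). To bound the cross term, define $\widetilde X_2$ with $\widetilde e$ in place of $e$. By (C.5) and (C.6),

$$\|X_2-\widetilde X_2\|_2\lesssim d^{-1/4}\sum_j\pi_j\mu_j^{-5/4}\lesssim\frac1{m\sqrt d}\lesssim\frac{\psi}{\sqrt M}.$$

Moreover, $|\operatorname{Cov}(W,N_{kj})|\lesssim1/M$. Apply (C.4) with $s=0$ and the seminorm $|\operatorname{Cov}(W,\cdot)|$ to get $|\operatorname{Cov}(W,\widetilde e_{kj})|\lesssim1/M$. Gaussian integration by parts now gives

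$$|\mathbb EWR_k(\widetilde e_{kj})|=|\operatorname{Cov}(W,\widetilde e_{kj})\,\mathbb ER_k'(\widetilde e_{kj})|\lesssim M^{-1}\mu_j^{-1/2}.$$

Summing yields $|\mathbb EW\widetilde X_2|\lesssim m^{-1/2}/M$.

Altogether, $\mathbb E(\widehat\theta-\theta)^2=1/I'+O(\psi/M)$. Since $I/I'=1+O(\psi)$, integration over $\mathcal G$ proves the risk bound.

Finally, $\widehat I\operatorname{Var}W$ and $\widehat I/I$ are both $1+O(d^{-1/4})$, and $\widehat I\,\mathbb E(\widehat\theta-\theta+W)^2\lesssim\psi$. Chebyshev's inequality at level $\psi^{1/3}$ gives

$$\mathrm{Kol}\lesssim d^{-1/4}+\psi^{1/3}\lesssim m^{-1/9}\lesssim M^{-1/15}.\qquad∎$$

### C.3 Proof of Theorem 4.3 and the lower bound in Theorem 4.2

Fix a protocol and include its random seed in the transcript. By appending uninformative reports, we may assume that it queries every user.

**PART 1: A family of distributions.** Choose $\lambda>\kappa$ with $\lambda^2/\min(\tau,1-\tau)<L$. Let $F^\circ$ have density $p^\circ(t)=\lambda e^{\lambda t/\tau}$ for $t<0$ and $p^\circ(t)=\lambda e^{-\lambda t/(1-\tau)}$ for $t\ge0$. With $\Psi(u)=u(1-u^2)_+^2$ and a small constant $\gamma>0$, define

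$$F_{\theta,a}(\theta+t)=F^\circ(t)+ah\Psi(t/h)+\gamma\theta\,p^\circ(t)\eta(t),\qquad |a|\le C\gamma h,\quad |\theta|\le\frac B{2\nu}.$$

We use two constructions.

- **(i)** Take $h=\nu=1$ and $\eta=0$.
- **(ii)** Under Assumption A.2, fix any $d\in[\sqrt m,m^{2/3}]$. Take
$$h=d^{-1/4},\quad T=1+\lfloor\log_4(m/d^{3/2})\rfloor,\quad \nu=d/T,\quad \eta(t)=\int_0^{|t|}\min\Big\{\nu u,\frac{(2h-u)_+}{h^2}\Big\}du .$$
For large $m$ we have $\nu\ge h^{-2}$. Thus $0\le\eta\le2$, $|\eta'|\le2/h$ and $|\eta''|\le\nu$.

Let $p$ be the density of $F_{\theta,a}$, and let $g$ be its $\theta$-derivative at fixed $x$. We view both as functions of $t=x-\theta$. The density is continuous, and almost everywhere

$$p=p^\circ\{1+O(\gamma)\},\qquad p'=(p^\circ)'\{1+O(\gamma)\},\qquad g=-(p^\circ)'\{1+O(\gamma)\}+\gamma p^\circ\eta'.$$

The quantile is $\theta$. The density there is $\lambda+a$, which also equals $\int_0^\infty g$. Fix $\gamma$ small enough that Assumption A.1 and the hypotheses of Lemma B.3 hold. Constants may now depend on $\gamma$.

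Sort the sites by decreasing $m_k$ and pair consecutive ones. An unpaired site has amplitude zero. Give each pair $(k,l)$, with $m_k\le m_l$, an independent fair bit $\sigma$. If $\sigma=0$, both amplitudes are zero. If $\sigma=1$, take $a_k=a>0$ and choose $a_l<0$ so that $n_kf_k^2/v_k+n_lf_l^2/v_l$ is unchanged. Then $|a_l|\asymp am_k/m_l$, and $I$ is constant over the whole family.

In (i), set $d=\min(m_k,\sqrt{m_k})$ and $a=\gamma\sqrt{d/m_k}$ for this pair. In (ii), set $a=\gamma h$. In both cases $a^2h^2d\le\gamma^2$.

**PART 2: Missing information.** Fix $\theta$, and let $\mathcal I(\theta)$ be the Fisher information of the transcript after averaging over the bits. It equals the information with known bits minus the expected posterior variance of the score. This is the missing-information identity (Louis, 1982).

With known bits, the report scores are martingale differences, and Lemma B.3 applies conditionally to each. The likelihood factorizes over pairs, so the bits are independent given the transcript and the posterior variances add.

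For one pair, let $\mathbb E_0$ denote expectation given $\sigma=0$. Let $\Lambda$ be the likelihood ratio of $\sigma=1$ to $\sigma=0$, and let $\Gamma$ be the corresponding difference of $\theta$-scores. Put $H=\sum_ir_i^2\omega_i$, summed over the pair's users, with $\omega_i$ from Lemma B.3 evaluated at $\sigma=0$. The pair's expected posterior variance is $\frac12\mathbb E_0\{\Lambda\Gamma^2/(1+\Lambda)\}$. Therefore

$$\mathcal I(\theta)\le I-c\sum_{\text{pairs}}\mathbb E_0\Big(H+\frac\Lambda{1+\Lambda}\Gamma^2\Big). \tag{C.12}$$

We show that each summand is $\gtrsim d$. It suffices to treat the case $\mathbb E_0H\le\varepsilon d$, for a small constant $\varepsilon$ chosen last. Constants in Parts 3 and 4 do not depend on $\varepsilon$.

**PART 3: The likelihood ratio stays near one.** For user $i$ of the pair, let $p_\sigma,g_\sigma$ be the functions above, $s_{i,\sigma}$ the report score, and $\varphi_i$ the channel function at the observed report. Define

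$$x_i=\frac{r_i\int\varphi_i(p_1-p_0)}{1+r_i\int\varphi_ip_0},\qquad y_i=\frac{r_i\int\varphi_i(g_1-g_0)}{1+r_i\int\varphi_ip_0}.$$

In query order, both are martingale differences under $\mathbb P_0$. Moreover,

$$\Lambda=\prod_i(1+x_i),\qquad \Gamma=\sum_i(y_i-x_is_{i,1}),\qquad |s_{i,1}|\lesssim r_i. \tag{C.13}$$

Put $\ell_i=\int_{-h}^h|\varphi_i-\varsigma_i\operatorname{sgn}|\,dt$, with $\varsigma_i$ from Lemma B.3. In (i), $|g_0|\gtrsim1$ on $[-1,1]$, so $\ell_i\lesssim\omega_i$. In (ii), $|g_0(t)|\gtrsim\min(\nu|t|,1/h)$ on $[-h,h]$. Splitting the integral at $|t|=\sqrt{\omega_i/\nu}$ gives

$$\ell_i\lesssim\sqrt{\omega_i/\nu}+h\omega_i. \tag{C.14}$$

In both cases $\ell_i^2\lesssim h^2\omega_i$.

The functions $p_1-p_0=a_i\Psi'(t/h)$ and $g_1-g_0=-a_i\Psi''(t/h)/h$ are supported on $[-h,h]$. Their integrals against $\operatorname{sgn}$ are $0$ and $2a_i$, respectively. Hence

$$|x_i|\lesssim r_i|a_i|\ell_i,\qquad r_i^2a_i^2(1/2-C\omega_i)\le y_i^2\le Cr_i^2a_i^2. \tag{C.15}$$

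It follows that $\mathbb E_0(\sum x_i)^2=\mathbb E_0\sum x_i^2\lesssim a^2h^2\varepsilon d\lesssim\varepsilon$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, Markov's inequality gives

$$\mathbb P_0(\Lambda<1/2)\lesssim\varepsilon. \tag{C.16}$$

**PART 4: The score difference cannot be cancelled.** We prove that, for small $\varepsilon$,

$$\mathbb P_0(\Gamma^2\ge cd)\ge c. \tag{C.17}$$

*Construction (i).* Put $Y=\sum_iy_i$. By (C.15), $\mathbb E_0Y^2\ge a^2m_k/4$, and $\sum_iy_i^2\lesssim a^2m_k$ on every path. Burkholder's inequality gives $\mathbb E_0Y^4\lesssim a^4m_k^2$. By the Paley–Zygmund inequality, $|Y|\ge ca\sqrt{m_k}$ with probability at least $c$. On the other hand,

$$\mathbb E_0|\Gamma-Y|\lesssim a\,\mathbb E_0H\le\varepsilon a\sqrt{m_k}.$$

Since $a^2m_k=\gamma^2d$, this proves (C.17).

*Construction (ii).* Here $|a_i|\asymp a$. For $0\le j<T$, put $\mu_j=4^{-j}m\ge d^{3/2}$. Stop when the unqueried users of the pair first have effective size at most $\mu_j$. Call their set $\mathcal U_j$. Its effective size exceeds $\mu_j-1$. Let $\Gamma_j$ be the partial sum in (C.13) at this stopping time, and put $Y_j=\sum_{\mathcal U_j}y_i$.

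With probability at least $1/2$, the conditional mean of $H$ at this time is at most $2\varepsilon d$. On that event, (C.15) and Burkholder's inequality show that $Y_j$ has conditional mean zero, variance $\asymp a^2\mu_j$, and fourth moment $\lesssim a^4\mu_j^2$. Thus $\Gamma_j+Y_j$ has conditional second moment $\asymp\Gamma_j^2+a^2\mu_j$, and its fourth moment is at most a constant times the square of this. By Paley–Zygmund, the event

$$E_j=\{|\Gamma_j+Y_j|\ge ca\sqrt{\mu_j}\}$$

has probability at least a constant $p_*>0$. Since $\sum_j\mathbf 1_{E_j}\le T$,

$$\mathbb P_0\Big(\sum_j\mathbf 1_{E_j}\ge p_*T/2\Big)\ge p_*/2. \tag{C.18}$$

Let $V_j=\sum_{\mathcal U_j}r_i^2\sqrt{\omega_i}$. Equations (C.13)–(C.15) give $|\Gamma-\Gamma_j-Y_j|\lesssim a(V_j/\sqrt\nu+hH)$. Therefore

$$\mathbf 1_{E_j}\lesssim\frac{\Gamma^2}{a^2\mu_j}+\frac{V_j^2}{\nu\mu_j}+\frac{h^2H^2}{\mu_j}.$$

Let $H_j$ be the part of $H$ coming from $\mathcal U_j\setminus\mathcal U_{j+1}$, with $\mathcal U_T=\emptyset$. By Cauchy–Schwarz, $V_j/\sqrt{\mu_j}\le\sum_{n\ge j}2^{j-n}\sqrt{H_n}$. Young's convolution inequality then gives the Hardy-type bound $\sum_jV_j^2/\mu_j\le4H$. Summing over $j$, and using $\sum_j\mu_j^{-1}\lesssim d^{-3/2}$, we obtain

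$$\sum_j\mathbf 1_{E_j}\lesssim\frac{\Gamma^2}d+T\frac Hd+\frac{H^2}{d^2}.$$

We have $H\le\sqrt\varepsilon\,d$ with probability at least $1-\sqrt\varepsilon$. Together with (C.18), this proves (C.17).

**PART 5: Conclusion.** Choose $\varepsilon$ small. Equations (C.12), (C.16) and (C.17) give $\mathcal I(\theta)\le I-c\sum_{\text{pairs}}d$, uniformly in $\theta$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the average Fisher information and the prior information. It applies here because the likelihood is continuously differentiable in $\theta$ with bounded score. Use the squared-cosine prior on $|\theta|\le B/(2\nu)$, whose information is $4\pi^2\nu^2/B^2$. Since $I$ is constant over the family,

$$\mathcal R^*\ge\frac I{I-c\sum_{\text{pairs}}d+C\nu^2}\ge1+\frac{c\sum_{\text{pairs}}d-C\nu^2}I. \tag{C.19}$$

In (i), $\sum_{\text{pairs}}d\ge\frac12\sum_{k\ne k^*}\min(m_k,\sqrt{m_k})$. This proves the inequality in Theorem 4.3. For its equivalence, let $x\ge1$ and $s_x=M^{-1}\sum_km_k\mathbf 1(m_k\le x)$. The inequality and Theorem 4.1 give

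$$cx^{-1/2}s_x-CM^{-1/2}\le\mathcal R^*-1\le C(M^{-1/5}+s_x+x^{-1/3}),$$

which proves both directions.

Under Assumption A.2, construction (i) gives $\mathcal R^*-1\gtrsim m^{-1/2}$. For the other term of $\psi$, set

$$d=c_0J_*\log^2(em^{2/3}/J_*),\qquad 0<c_0\le1/2 .$$

Then $d\le m^{2/3}$. If $d<\sqrt m$, construction (i) already suffices. Otherwise use (ii).

With $x=m^{2/3}/J_*\ge1$, we have $m^{2/3}/d\ge2x/\log^2(ex)$. Hence $T\gtrsim\log(ex)$, uniformly in $c_0$, and $\nu^2=d^2/T^2\le Cc_0Jd$. There are at least $J/3$ pairs. For small enough $c_0$, (C.19) gives $\mathcal R^*-1\gtrsim d/m$. The two bounds together give $\mathcal R^*-1\gtrsim\psi$. ∎

### C.4 Proof of Theorem 4.4

By Lemma B.1 and a union bound, all screening pilots are within $\Delta/8$ of their quantiles with probability at least $1-\beta$. On this event, the retained set is exactly $S$. Compare the procedure with a run on the unused users of the fixed set $S$. The comparison costs at most $\beta$ in Kol and $C\beta M_S$ in normalized risk.

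Screening removes effective size at most $2m_\Delta\le m_k/2$ from each site. If $b_k=0$ on $S$, the claims therefore follow from Sections C.1 and C.2. For the procedure of Theorem 4.2, use $m/2$ in place of $m$ and note that $\psi(|S|,m/2)\lesssim\psi(|S|,m)$.

For general shifts in $S$, compare $F_k$ with $F_k(\cdot+b_k)$. The latter has quantile $\theta_0$ and the same $f_k$. The response probability $q_k(t)=(1-r_k)/2+r_kF_k(t)$ satisfies $q_k\ge F_k/2$ and $1-q_k\ge(1-F_k)/2$. By (A.1), both $\sqrt{q_k}$ and $\sqrt{1-q_k}$ are $r_k\sqrt L$-Lipschitz.

At every threshold, the two laws of a report thus have Hellinger affinity at least $1-Lr_k^2b_k^2$. By successive conditioning, the two transcripts have affinity at least $1-L\sum_Sm_kb_k^2$. Their total variation distance is at most $(2L\sum_Sm_kb_k^2)^{1/2}$. This transfers both the bound on Kol and the convergence of $\widehat I/I_S$ from the unshifted case. ∎
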